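# Ekeland's principle with one seminorm and support points in (LB)-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual forms of Ekeland's principle in locally convex spaces perturb by a whole family of seminorms, and for this reason they do not produce supporting functionals. We study when one continuous seminorm suffices on closed bounded sets. For an arbitrary locally convex space $X$, it suffices in all the spaces $\ell_\infty(I,X)$ if and only if $X$ is sequentially complete and the topology of each bounded subset of $X$ is given by one continuous seminorm. If $X$ is sequentially complete and either is a (DF)-space or has an $\mathbb N^{\mathbb N}$-base, the same condition characterizes the Bishop–Phelps theorem for bounded sets in all $\ell_\infty(I,X)$. We also answer Klee's question on support points negatively for (LB)-spaces: there is a separable complete (LB)-space with a closed bounded absolutely convex set on which no nonzero continuous linear functional attains its supremum. The strong dual of a Köthe echelon space of order one, given by a strictly positive matrix, satisfies the Bishop–Phelps theorem for bounded sets exactly when the echelon space is distinguished.

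*Keywords:* Locally convex spaces; Ekeland's variational principle; Drop theorem; Support points; (DF)-spaces

## 1. Introduction

Let $A$ be a nonempty closed subset of a Banach space and let $K$ be a bounded convex set at a positive distance from $A$. Write $D(a,K)$ for the convex hull of $\{a\}\cup K$. Daneš [1] proved that $D(a,K)\cap A=\{a\}$ for some $a\in A$. This drop theorem is equivalent to Ekeland's variational principle [2,3]. Both are closely related to the argument by which Bishop and Phelps [4] showed that the functionals attaining their suprema on a closed bounded convex set are dense in the dual.

Throughout, locally convex spaces are real and Hausdorff. Phelps [5] and Hamel [6] carried these principles over to such spaces, and Qiu reduced the completeness assumption as follows.

**Theorem 1.1** [7, Corollary 3.1]. *Suppose that $X$ is locally complete, that the seminorms $p_\lambda$ generate its topology, and that $\alpha_\lambda>0$. If $f:X\to(-\infty,+\infty]$ is locally lower semicontinuous and bounded below, and $f(x_0)<\infty$, then some $z\in X$ satisfies*

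(i) *$f(z)+\alpha_\lambda p_\lambda(z-x_0)\le f(x_0)$ for every $\lambda$;*

(ii) *each $x\ne z$ has an index $\mu$ with $f(z)<f(x)+\alpha_\mu p_\mu(x-z)$.*

The index $\mu$ depends on $x$. So the actual perturbation is $\sup_\lambda\alpha_\lambda p_\lambda$, the gauge of a bounded set, and it can be continuous only if $X$ is normable. The separation argument that turns an Ekeland point into a supporting functional is then unavailable.

This loss is real. Klee [8] found an unbounded proper closed convex subset of $\mathbb R^{\mathbb N}$ without support points, and asked whether a *bounded* closed convex subset of a complete locally convex space must have one. Peck gave a counterexample in Fréchet spaces.

**Theorem 1.2** [9]. *The product of a sequence of nonreflexive Banach spaces contains a nonempty closed bounded convex set without support points.*

For incomplete normed spaces, see Borwein and Tingley [10] and Fonf [11]. These examples do not decide Klee's question for complete (LB)-spaces or complete (DF)-spaces. In particular, Peck's products do not embed in such spaces, whose metrizable subspaces are all normable. We know of no earlier answer for these classes.

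A point $z$ of a convex set $C$ is a *proper support point* if $\varphi(z)=\sup\varphi(C)>\inf\varphi(C)$ for some continuous linear functional $\varphi$. We consider four properties of a locally convex space $Z$. All the sets mentioned are nonempty.

- **(E)** If $A\subset Z$ is closed and bounded, and $f:A\to\mathbb R$ is lower semicontinuous and bounded below, then there are $z\in A$ and one continuous seminorm $p$ with $f(z)\le f(x)+p(x-z)$ for all $x\in A$.
- **(Dr)** If $A$ is closed and bounded, $K$ is bounded and convex, and $0\notin\operatorname{cl}(A-K)$, then $D(a,K+U)\cap A=\{a\}$ for some $a\in A$ and some convex $0$-neighborhood $U$.
- **(BP)** For every closed bounded convex set $C$, the functionals attaining their suprema on $C$ are dense in the strong dual of $Z$.
- **(S)** Every closed bounded convex set with more than one point has a proper support point.

Call $X$ *boundedly normable* if the topology of each bounded set is induced by one continuous seminorm, which may depend on the set. Let $\ell_\infty(I,X)$ be the space of bounded functions from a set $I$ to $X$, with the topology of uniform convergence.

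Sections 2 and 3 contain the preliminaries and the easy implications. In Section 4 we prove, for every locally convex space $X$, that (E), or equivalently (Dr), holds in all $\ell_\infty(I,X)$ if and only if $X$ is sequentially complete and boundedly normable.

In Section 5 we prove that (BP) and (S) can be added to this equivalence when $X$ is sequentially complete and either is a (DF)-space or has an $\mathbb N^{\mathbb N}$-base. An example shows that sequential completeness alone is not enough for this.

In Section 6 no passage to $\ell_\infty(I,X)$ is needed. For a strictly positive Köthe matrix $a$, each of the four properties holds in the strong dual of $\lambda_1(a)$ exactly when $\lambda_1(a)$ is distinguished. The construction gives a separable complete (LB)-space in which Klee's question has a negative answer.

## 2. Bounded normability

Let $\operatorname{cs}(X)$ be the set of continuous seminorms on $X$. A *disc* is a bounded absolutely convex set. For a disc $B$ and $p\in\operatorname{cs}(X)$, put
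$$B[p]=\{x\in B:p(x)\le1\}.$$

**Definition 2.1.** A seminorm $p\in\operatorname{cs}(X)$ *norms* $B$ if for every $q\in\operatorname{cs}(X)$ there is $c>0$ with $B[cp]\subset B[q]$. A sequence $(p_k)$ in $\operatorname{cs}(X)$ *shrinks* $B$ if for every $q\in\operatorname{cs}(X)$ we have $B[p_k]\subset B[q]$ for all large $k$.

Suppose that $p$ norms $B$. Since $B-B=2B$, the function $p(x-y)$ is a metric inducing the topology of $B$, and $p$-Cauchy sequences in $B$ are Cauchy in $X$. Thus $X$ is boundedly normable exactly when every disc is normed by some $p$. Every larger continuous seminorm then norms the same disc.

Normed spaces are boundedly normable, and so are Montel spaces with a continuous norm. A closely related condition for Fréchet spaces was studied by Terzioğlu and Vogt [12].

The topology of $\ell_\infty(I,X)$ is given by the seminorms $\bar p(x)=\sup_i p(x(i))$. If $X\neq\{0\}$, we may identify $\mathbb R$ with a line in $X$. Every space
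$$\ell_\infty(I_1,X)\times\ell_\infty(I_2)\tag{1}$$
is then a closed subspace of $\ell_\infty(I_1\sqcup I_2,X)$. Each continuous seminorm on (1) is dominated by one of the form $\bar p(x)+M\|u\|$. Properties (E), (Dr) and (S) clearly pass to closed subspaces.

**Lemma 2.1.** (a) *If $X$ is sequentially complete and boundedly normable, so is $\ell_\infty(I,X)$.*

(b) *In a (DF)-space, a disc that is shrunk by a sequence is normed by a seminorm. Hence a (DF)-space is boundedly normable if and only if its bounded sets are metrizable.*

**Proof.** (a) A Cauchy sequence converges pointwise, and hence uniformly, to a bounded function. Every bounded set lies in $B^I$ for some disc $B$. If $p$ norms $B$, then $\bar p$ norms $B^I$.

(b) A (DF)-space has the countable neighborhood property: for any sequence $(q_k)$ in $\operatorname{cs}(X)$ there are $p\in\operatorname{cs}(X)$ and $c_k>0$ with $q_k\le c_kp$ [13, Section 8.3]. If $(q_k)$ shrinks $B$, this $p$ norms $B$. Finally, every metrizable disc is shrunk by a sequence. □

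The space $X$ has an *$\mathbb N^{\mathbb N}$-base* if there are $p_\alpha\in\operatorname{cs}(X)$, $\alpha\in\mathbb N^{\mathbb N}$, such that $p_\alpha\le p_\beta$ whenever $\alpha\le\beta$ coordinatewise, and every continuous seminorm is dominated by some $p_\alpha$. Examples are metrizable spaces, (LF)-spaces, strong duals of Fréchet spaces and $\mathcal D'(\Omega)$; see [14].

By a *cone of seminorms* we mean a subset of $\operatorname{cs}(X)$ closed under multiplication by positive numbers.

**Lemma 2.2.** *Let $X$ be a (DF)-space or a space with an $\mathbb N^{\mathbb N}$-base, and let $B$ be a disc that is normed by no seminorm. Then $\operatorname{cs}(X)$ is the union of a sequence of nonempty cones $\mathcal P_n$, each closed under addition, none of which contains a sequence shrinking $B$.*

**Proof.** If no sequence shrinks $B$, take $\mathcal P_n=\operatorname{cs}(X)$. By Lemma 2.1(b), this covers (DF)-spaces.

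Suppose now that $(q_k)$ shrinks $B$ and that $(p_\alpha)$ is an $\mathbb N^{\mathbb N}$-base. For a finite sequence $\sigma$ of positive integers, put
$$\mathcal P_\sigma=\{p\in\operatorname{cs}(X):p\le cp_\beta\text{ for some }c>0\text{ and some }\beta\text{ extending }\sigma\}.$$
This cone is closed under addition, because the maximum of two extensions of $\sigma$ extends $\sigma$. There are countably many such cones. So it suffices to show that for each $\alpha$, some $\mathcal P_{\alpha|k}$ contains no sequence shrinking $B$.

Otherwise there are $\beta_k$ extending $\alpha|k$ and $c_k>0$ with $B[c_kp_{\beta_k}]\subset B[q_k]$ for every $k$. The coordinatewise supremum $\gamma=\sup_k\beta_k$ is finite, since $\beta_k(i)=\alpha(i)$ for $k\ge i$. Then $p_\gamma$ norms $B$, a contradiction. □

## 3. Ekeland's principle and the drop theorem with one seminorm

The sufficiency of our condition is a direct application of the classical theorems.

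**Theorem 3.1.** *Let $Z$ be sequentially complete and let $p$ norm the disc $B$. Let $f:Z\to(-\infty,+\infty]$ be sequentially lower semicontinuous and bounded below. Suppose that $f(x_0)<\infty$ and $\{f\le f(x_0)\}\subset B$. Then for every $\alpha>0$ there is $z\in Z$ such that*

(i) *$f(z)+\alpha p(z-x_0)\le f(x_0)$;*

(ii) *$f(z)<f(x)+\alpha p(x-z)$ for all $x\neq z$.*

**Proof.** The set $\{f\le f(x_0)\}$ is complete for the metric $p(x-y)$, and $f$ is lower semicontinuous on it. Apply Ekeland's theorem [2] there. For $x$ outside this set, (ii) holds because $f(x)>f(x_0)\ge f(z)$. □

**Corollary 3.1.** *A sequentially complete, boundedly normable space has* (E), (Dr) *and* (BP).

**Proof.** For (E), extend $f$ by $+\infty$ and apply Theorem 3.1.

For (Dr), choose $p$ norming a disc that contains $A$, with $p\ge2$ on $A-K$. Put
$$U=\{p\le1\},\qquad R=\sup p(A-K-U),\qquad f(x)=\inf p(x-K-U).$$
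The function $f$ is continuous and convex, and $f\ge1$ on $A$. If $a\in A$ and $x=a+t(y-a)$ with $y\in K+U$ and $0\le t\le1$, then
$$f(x)\le(1-t)f(a)\le f(a)-t\le f(a)-p(x-a)/R.$$
So the point given by Theorem 3.1 for $f|_A$ and $\alpha=1/R$ has the required property.

For (BP), let $\varphi\in Z'$ and choose $p\ge|\varphi|$ norming a disc that contains $C$. The image of $C$ in the Banach space obtained by completing $(Z/\ker p,p)$ is complete, hence closed. By [4], for every $\varepsilon>0$ there is a functional $\psi$ that attains its supremum on $C$ and satisfies $|\psi-\varphi|\le\varepsilon p$. Since $p$ is bounded on bounded sets, this gives (BP). □

**Lemma 3.1.** (a) *Each of* (BP), (Dr) *and* (E) *implies* (S).

(b) *If $Z\times\mathbb R$ has* (Dr), *then $Z$ has* (E).

**Proof.** (a) Let $C$ be closed, bounded and convex, with more than one point. The functionals that are nonconstant on $C$ form a nonempty strongly open set, so (BP) implies (S).

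Assume (Dr), and take $y\notin C$ in the affine hull of $C$. There are $a\in C$ and $U$ with $D(a,y+U)\cap C=\{a\}$. Shrinking $U$, we may assume that it is open and that $y+U$ misses $C$. The open convex set
$$\{a+t(u-a):0<t<1,\ u\in y+U\}$$
misses $C$ and has $a$ in its closure. Separation gives $\psi\in Z'$ with $\psi(y)>\psi(a)=\sup\psi(C)$. By the choice of $y$, the functional $\psi$ is not constant on $C$.

Assume (E). Take $0\ne e\in C-C$ and $\varphi\in Z'$ with $\varphi(e)=1$, and put $Px=x-\varphi(x)e$. Since $C$ is closed and $\varphi(C)$ is bounded, $P(C)$ is closed and
$$f(y)=\min\{t:y+te\in C\}$$
is bounded and lower semicontinuous on $P(C)$. Let $y_0$ and $p$ be given by (E), and put $z=y_0+f(y_0)e\in C$. For $x\in C$ we have $f(Px)\le\varphi(x)$, and so
$$\varphi(x-z)+p(P(x-z))\ge0.$$
Thus $C-z$ misses the open convex cone $\{u:\varphi(u)+p(Pu)<0\}$, which contains $-e$. A separating functional supports $C$ at $z$ and does not vanish at $e$.

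(b) We use the epigraph argument of [3,7]. Given $A$ and $f$, fix $x_0\in A$ and $r<\inf f$. Apply (Dr) to
$$\hat A=\{(x,t):x\in A,\ f(x)\le t\le f(x_0)\},\qquad K=\operatorname{co}(A)\times\{r\}.$$
We obtain $(z,s)\in\hat A$ and a neighborhood $U\supset\{p\le1\}\times\{0\}$ with $p\in\operatorname{cs}(Z)$. If $x\in A$ and $f(x)<s$, put $\eta=(s-f(x))/(s-r)\in(0,1)$. The point
$$(x,f(x))=(1-\eta)(z,s)+\eta\bigl(z+(x-z)/\eta,\ r\bigr)$$
belongs to $\hat A\setminus\{(z,s)\}$, so $p(x-z)>\eta$. It follows that $f(z)\le s\le f(x)+(s-r)p(x-z)$ for all $x\in A$. □

## 4. Equivalences between bounded normability, the drop theorem and Ekeland's principle

**Theorem 4.1.** *For every locally convex space $X$ the following are equivalent:*

(i) *$X$ is sequentially complete and boundedly normable;*

(ii) *$\ell_\infty(I,X)$ has* (Dr) *for every set $I$;*

(iii) *$\ell_\infty(I,X)$ has* (E) *for every set $I$.*

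The main step is the next lemma. Its proof uses a tree in which, at each node, one can take a step that is small for a prescribed seminorm. Property (E) forces some branch to have a limit point.

**Lemma 4.1.** *Assume* (iii), *and let $B$ be a disc in $X\ne\{0\}$. Let $\mathcal P_1,\mathcal P_2,\dots$ be cones such that every continuous seminorm belongs to infinitely many of them. Then some $\mathcal P_n$ contains a sequence shrinking $B$, and every Cauchy sequence in $B$ converges in $X$.*

**Proof.** Let $T$ be the set of finite sequences in $\operatorname{cs}(X)$, and let $T_n$ consist of those with all terms in $\mathcal P_n$. Write $|s|$ for the length of $s$, and $s^\frown p$ for $s$ followed by $p$. Let $J$ be the set of all sequences $\alpha=(\alpha_0,\alpha_1,\dots)$ in $B$.

For $s=(p_1,\dots,p_m)$ define $x_s\in\ell_\infty(J,X)$ by $x_s(\alpha)=\alpha_k$, where $k$ is the largest integer in $\{0,\dots,m\}$ such that
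$$p_i(\alpha_i-\alpha_{i-1})\le1\qquad(1\le i\le k).$$
Define $u_s\in\ell_\infty(T)$ by $u_s(t)=2^{-|t|}$ if $t$ is an initial segment of $s$ (possibly $s$ itself), and $u_s(t)=0$ otherwise. Then
$$\bar p(x_{s^\frown p}-x_s)\le1,\qquad \|u_{s^\frown p}-u_s\|=2^{-|s|-1}.\tag{2}$$
If $\|u_s-u_{s'}\|<2^{-m}$, then $s$ and $s'$ have the same initial segments of length at most $m$. In particular, the set
$$A_n=\{(x_s,4^{-n}u_s):s\in T_n\}$$
is discrete, and each of its points determines $s$.

*Step 1. Some $A_n$ is not closed.* Suppose that all of them are closed. Then $A=\prod_nA_n$ is a closed bounded subset of $\ell_\infty(\mathbb N\times J,X)\times\ell_\infty(\mathbb N\times T)$, a space of the form (1). Identify its points with sequences $(s_n)$, where $s_n\in T_n$. The function
$$f((s_n))=\sum_n2^{-n-|s_n|}$$
is bounded and continuous on $A$.

Let $z=(s_n)$ be given by (E). We may assume that the corresponding seminorm is $\bar p(x)+M\|u\|$. Choose $n$ with $p\in\mathcal P_n$ and $2^n>M$. Replace $s_n$ by $s_n{}^\frown(cp)$, where $c>0$, and leave the other coordinates unchanged. This decreases $f$ by $2^{-n}2^{-|s_n|-1}$. By (2), the displacement has seminorm at most
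$$1/c+M4^{-n}2^{-|s_n|-1}.$$
For large $c$ this is less than the decrease, contrary to the choice of $z$.

*Step 2. A limit point gives the conclusion.* Take $(y,u)\in\operatorname{cl}(A_n)\setminus A_n$ and a net in $A_n$ converging to it. The corresponding net $(u_s)$ is Cauchy and is not eventually constant. Hence there is a sequence $(p_k)$ in $\mathcal P_n$ such that, for each $m$, the nodes of the net eventually extend $(p_1,\dots,p_m)$.

Call $\alpha\in J$ *admissible* if $p_i(\alpha_i-\alpha_{i-1})\le1$ for all $i$. If $\alpha$ is admissible and $s$ extends $(p_1,\dots,p_m)$, then $x_s(\alpha)\in\{\alpha_k:k\ge m\}$. Therefore
$$y(\alpha)\text{ is a cluster point of }\alpha\text{ for every admissible }\alpha.\tag{3}$$
Every Cauchy sequence in $B$ has an admissible subsequence, so it converges.

Finally, let $q\in\operatorname{cs}(X)$, and choose $s$ with $\bar q(y-x_s)\le1$. Let $k>|s|$ and $b\in B[p_k]$. The sequence with $\alpha_i=0$ for $i<k$ and $\alpha_i=b$ for $i\ge k$ is admissible. We have $x_s(\alpha)=0$, and $y(\alpha)=b$ by (3). Hence $q(b)\le1$. Thus $(p_k)$ shrinks $B$. □

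**Proof of Theorem 4.1.** We may assume $X\ne\{0\}$. Lemma 2.1(a) and Corollary 3.1 give (i)⇒(ii). Lemma 3.1(b) and the embedding of (1) give (ii)⇒(iii).

Assume (iii), and let $B$ be a disc. Apply Lemma 4.1 with $\mathcal P_n=\operatorname{cs}(X)$. Every Cauchy sequence in $B$ converges, and since $B$ is arbitrary, $X$ is sequentially complete. We also obtain a sequence $(q_n)$ shrinking $B$, which we may take to be increasing.

Suppose that no seminorm norms $B$. Then the cones
$$\mathcal P_n=\{p\in\operatorname{cs}(X):B[cp]\not\subset B[q_n]\text{ for every }c>0\}$$
increase and cover $\operatorname{cs}(X)$. None of them contains a sequence shrinking $B$. This contradicts Lemma 4.1. □

## 5. The equivalence between bounded normability and the Bishop–Phelps theorem

**Theorem 5.1.** *Let $X$ be sequentially complete, and suppose that $X$ is a (DF)-space or has an $\mathbb N^{\mathbb N}$-base. The following are equivalent:*

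(i) *$X$ is boundedly normable;*

(ii) *$\ell_\infty(I,X)$ has* (BP) *for every set $I$;*

(iii) *$\ell_\infty(I,X)$ has* (S) *for every set $I$.*

*If the discs of $X$ are separable, it suffices to take $I=\mathbb N$ in* (ii) *and* (iii).

**Proof.** Lemma 2.1(a), Corollary 3.1 and Lemma 3.1(a) give (i)⇒(ii)⇒(iii). Suppose that (i) fails. Take a disc $B$ that is normed by no seminorm, cones $\mathcal P_n$ as in Lemma 2.2, and a dense subset $J$ of $B$.

*Step 1. The convex set.* Put
$$Y=\ell_\infty(J,X)\times\ell_\infty(J),\qquad Q=\{(w,u)\in Y:w(J)\subset B,\ \|u\|\le1\}.$$
The space $Z=\ell_\infty(\mathbb N,Y)$ has the form (1), with countable index sets if $J$ is countable. We show that $Z$ fails (S).

Let $\iota_k:Y\to Z$ be the $k$th coordinate embedding, and put $A_k=\sum_{i<k}\iota_i(Q)$, with $A_1=\{0\}$. Set
$$\rho_k=4^{-k^2},\qquad\eta_k=2^{-k}\rho_k,\qquad\delta_k=\sum_{l>k}\rho_l.$$
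Then $\delta_k\le2\rho_{k+1}\le\eta_k/4$.

Partition $\mathbb N$ into infinite sets $N_1,N_2,\dots$. For $k\in N_n$, let $\Theta_k$ be the set of functions $\theta:J\to[0,1]$ that equal $1$ on $J\cap B[p]$ for some $p\in\mathcal P_n$. It is convex, because $\mathcal P_n$ is closed under addition. Hence
$$G_k=\bigl\{\bigl((\theta(b)b)_{b\in J},\ \eta_k\theta\bigr):\theta\in\Theta_k\bigr\}$$
is a convex subset of $Q$. Let $C_0$ consist of the finite sums
$$x=\sum_kt_k(\iota_kg_k+\rho_ka_k),\qquad 0\le t_k\le1,\quad g_k\in G_k,\quad a_k\in A_k.\tag{4}$$
The $k$th coordinate of such a sum lies in $t_kg_k+\delta_kQ$. The closure $C$ of $C_0$ is bounded and convex, and it contains $0$ and other points. Every element of $C$ is a null sequence in $Y$, being a uniform limit of finitely supported sequences.

*Step 2. The coordinates of a support point.* Suppose that $\varphi\in Z'$ is not constant on $C$ and attains its supremum at $z=(z_k)\in C$. The discs $A_k$ increase, and $C_0$ lies in the span of their union. So there is $h>0$ with $\sup\varphi(A_k)\ge h$ for all large $k$.

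Choose $p$ and $M$ with $|\varphi(\iota_k(w,u))|\le\bar p(w)+M\|u\|$ for all $k$, and choose $n$ with $p\in\mathcal P_n$. For $k\in N_n$, the indicator function of $J\cap B[p/\eta_k]$ belongs to $\Theta_k$. It gives $g\in G_k$ with $|\varphi(\iota_kg)|\le(1+M)\eta_k$. Thus
$$m_k:=\sup\varphi(\iota_kG_k+\rho_kA_k)\ge h\rho_k-(1+M)\eta_k>0$$
for all $k$ in a cofinite subset $N$ of $N_n$.

Fix $k\in N$. The $k$th term of (4) can be changed independently of the others, so
$$\varphi(x)+(1-t_k)m_k\le\varphi(z).$$
Along any net of sums (4) converging to $z$, we therefore have $t_k\to1$. Since $G_k$ is bounded, it follows that
$$z_k=(w_k,u_k)\in\operatorname{cl}(G_k+\delta_kQ)\qquad(k\in N).\tag{5}$$

*Step 3. A shrinking sequence.* By (5), there is $\theta\in\Theta_k$ with $\|u_k-\eta_k\theta\|\le2\delta_k$. Hence there is $p_k\in\mathcal P_n$ such that
$$u_k(b)\ge\eta_k-2\delta_k\qquad(b\in J\cap B[p_k]).\tag{6}$$
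Let $q\in\operatorname{cs}(X)$ and $b\in J$. By the definition of $G_k$, every $(w,u)\in G_k+\delta_kQ$ satisfies
$$q(w(b))\ge\frac{u(b)-\delta_k}{\eta_k}\,q(b)-\delta_k\sup q(B).$$
By (5) and continuity, so does $(w_k,u_k)$. Using (6) and $\delta_k\le\eta_k/4$, we obtain
$$q(b)\le4\bigl(\bar q(w_k)+\delta_k\sup q(B)\bigr)\qquad(b\in J\cap B[p_k]).$$
Since $J$ is dense in $B$, the same bound holds on $B[2p_k]$. The right side tends to $0$ as $k\to\infty$, because $z$ is a null sequence. Thus $(2p_k)_{k\in N}$ is a sequence in $\mathcal P_n$ that shrinks $B$. This contradicts the choice of $\mathcal P_n$. □

A Fréchet space satisfies Heinrich's density condition if and only if the bounded subsets of its strong dual are metrizable [15]. That dual is a complete (DF)-space, so Lemma 2.1(b) gives the following.

**Corollary 5.1.** *A Fréchet space $F$ satisfies the density condition if and only if $\ell_\infty(I,F'_b)$ has* (BP) *for every set $I$.*

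In contrast to Theorem 4.1, Theorem 5.1 does not extend to all sequentially complete spaces.

**Example 5.1.** *There is a sequentially complete space $X$ that is not boundedly normable, although every $\ell_\infty(I,X)$ has* (BP).

By Kunen's theorem [16], a set $\Gamma$ of cardinality $\aleph_1$ carries a countably incomplete $\aleph_2$-good ultrafilter $\mathcal U$. We use only the following consequence. There are sets $U_1\supset U_2\supset\cdots$ in $\mathcal U$ with empty intersection, and sets $V_\xi\in\mathcal U$ for $\xi<\omega_1$, such that the intersection of the $V_\xi$ over any $n$ distinct indices lies in $U_n$.

On $\ell_\infty(\Gamma)$ consider the seminorms $\sup v|x|$, where $v\ge0$ is bounded and $\sup v(U_n)\to0$. Let $\gamma$ be the topology they generate. Let $\tau$ be generated by those for which $v$ also vanishes on a member of $\mathcal U$. Denote the two spaces by $X_\gamma$ and $X_\tau$.

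Let $\varphi$ be a continuous linear functional on $\ell_\infty(I,X_\gamma)$. By the Hahn–Banach theorem, $\varphi(x)=\int vx\,d\mu$ for some such $v$ and some bounded finitely additive measure $\mu$ on $I\times\Gamma$. Put $\nu(H)=|\mu|(I\times H)$. A point outside $U_n$ lies in fewer than $n$ of the sets $V_\xi$, so
$$\sum_\xi\nu(V_\xi\setminus U_n)\le n\,\nu(\Gamma).$$
Hence some $\xi$ satisfies $\nu(V_\xi\setminus U_n)=0$ for all $n$. Then $\int_{V_\xi}v\,d\nu=0$, and we may replace $v$ by $v1_{\Gamma\setminus V_\xi}$ in the formula for $\varphi$.

Taking $I$ to be one point, we see that $\gamma$ and $\tau$ have the same dual, and therefore the same bounded sets. For general $I$, it follows that $\ell_\infty(I,X_\gamma)$ and $\ell_\infty(I,X_\tau)$ are the same vector space with the same dual.

The weights defining $\gamma$ include all nonnegative elements of $c_0(\Gamma)$, so the bounded sets are the norm bounded sets. On these, both topologies give uniform convergence on each $\Gamma\setminus U_n$. Thus both spaces are sequentially complete, and the weight $\sum_n2^{-n}1_{\Gamma\setminus U_n}$ shows that $X_\gamma$ is boundedly normable. Since (BP) depends only on the dual pair, every $\ell_\infty(I,X_\tau)$ has (BP). However, each $\tau$-continuous seminorm vanishes on some unit vector, so $X=X_\tau$ is not boundedly normable. □

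## 6. Support points in (DF)-spaces and (LB)-spaces

Let $a=(a_n)$ be a strictly positive Köthe matrix, that is, a sequence of functions $0<a_1\le a_2\le\cdots$ on $\mathbb N$. The echelon space
$$\lambda_1(a)=\Bigl\{y:\sum_ia_n(i)|y(i)|<\infty\text{ for all }n\Bigr\}$$
is a Fréchet space. Put $v_n=1/a_n$ and $B_n=\{x:\sup v_n|x|\le1\}$. Let $\overline V$ be the set of functions $v\ge0$ such that $v/v_n$ is bounded for every $n$. We use two known facts.

- The strong dual $X=\lambda_1(a)'_b$ is a complete (DF)-space. Its bounded sets are the subsets of multiples of the $B_n$, and its topology is given by the seminorms $p_v(x)=\sup v|x|$, $v\in\overline V$ [17].
- The space $\lambda_1(a)$ is distinguished, meaning that $X$ is barrelled, if and only if the bounded subsets of $X$ are metrizable [15].

Let $X_0$ be the closed span in $X$ of the unit vectors $e_l$.

**Theorem 6.1.** *If $X$ is not boundedly normable, then $X_0$ contains a nonempty closed bounded absolutely convex set $C$ on which no nonzero element of $X_0'$ attains its supremum.*

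**Proof.** Some $B_m$ is normed by no seminorm. After discarding the first $m-1$ weights and making a diagonal transformation, we may assume that $m=1$ and $v_1=1$.

*Step 1. An array of coordinates.* Arrays of this kind are familiar from the study of nondistinguished echelon spaces; we include the extraction. Let $\mathcal I$ be the family of sets $H\subset\mathbb N$ on which every $v_n$ is bounded away from zero. Equivalently, $1_H\in\overline V$. For $\sigma\in\mathbb N^k$ put
$$F_\sigma=\{i:v_n(i)\ge1/\sigma(n)\text{ for }n\le k\}.$$
We claim that there is $\alpha\in\mathbb N^{\mathbb N}$ with $F_{\alpha|k}\notin\mathcal I$ for all $k$.

Otherwise, list as $H_1,H_2,\dots$ the sets $F_\sigma$ that belong to $\mathcal I$. For each $H\in\mathcal I$ there is $\alpha$ with $H\subset F_{\alpha|k}$ for all $k$, so $H$ lies in some $H_l$. In particular this holds for $\{v\ge\varepsilon\}$, whenever $v\in\overline V$ and $\varepsilon>0$. Since every such $v$ is bounded, the seminorms
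$$x\mapsto l\sup\{|x(i)|:i\in H_1\cup\dots\cup H_l\}$$
shrink $B_1$. This contradicts Lemma 2.1(b), and proves the claim.

For each $k$, choose $n_k$ with $\inf v_{n_k}(F_{\alpha|k})=0$. As the weights are strictly positive, we can choose pairwise distinct points $i(k,r)$, for $k,r\in\mathbb N$, such that
$$i(k,r)\in F_{\alpha|k},\qquad v_{n_k}(i(k,r))\le4^{-r}.$$
We have $v_n(i(k,r))\ge1/\alpha(n)$ for $k\ge n$. Therefore
$$\{i(k,r_k):k\in N\}\in\mathcal I\quad\text{for every }N\subset\mathbb N\text{ and every choice of the }r_k.\tag{7}$$

*Step 2. The convex set.* Let $s_j(r)$ be $1$ or $-1$ according as the $j$th binary digit of $r$, counted from the right, is $0$ or $1$. Every finite sign pattern occurs as $(s_1(r),\dots,s_J(r))$ for infinitely many $r$. Define $w_{k,j}$ to be $s_j(r)$ at $i(k,r)$ for $r\ge j$, and zero at all other coordinates. Then
$$w_{k,j}\in4^{-j}B_{n_k}.\tag{8}$$
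The same estimate for its tails shows that $w_{k,j}\in X_0$.

Choose a sequence $(l_k)$ in $\mathbb N$ taking every value infinitely often, and put
$$g_{k,j}=w_{k,j}+2^{-k-j-1}e_{l_k}.$$
Let $C_0$ consist of the finite sums
$$x=\sum_{k,j}c_{k,j}g_{k,j},\qquad\sum_j|c_{k,j}|\le1\ \text{ for each }k.\tag{9}$$
At any coordinate, the vectors $w_{k,j}$ contribute at most $1$ in absolute value. The unit vectors contribute at most $\sum_k2^{-k-2}=1/4$. So $C=\operatorname{cl}(C_0)$ is a closed bounded absolutely convex subset of $X_0$.

*Step 3. No supremum is attained.* Let $0\ne\varphi\in X_0'$ and $M=\sup\varphi(C)$. The set $N=\{k:\varphi(e_{l_k})\ne0\}$ is infinite. Fix $k\in N$ and write $\gamma_j=\varphi(g_{k,j})$. By (8),
$$\gamma_j=2^{-k-j-1}\varphi(e_{l_k})+O(4^{-j})\qquad(j\to\infty).$$
Hence $\gamma_j\to0$ and $m_k:=\max_j|\gamma_j|>0$. Choose $J$ with $|\gamma_j|\le m_k/2$ for $j>J$. Then choose $r_k\ge J$ with $s_j(r_k)\gamma_j\ge0$ for $j\le J$, and put $i_k=i(k,r_k)$.

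For every finitely supported $(c_j)$ with $\sum_j|c_j|\le1$, we have
$$\sum_jc_jw_{k,j}(i_k)\ge1-\frac4{m_k}\Bigl(m_k-\sum_jc_j\gamma_j\Bigr).\tag{10}$$
Indeed, both sides are affine in $(c_j)$, so we may assume that one coefficient $c_j$ is $\pm1$ and the others vanish. If $c_j\gamma_j>m_k/2$, then $j\le J$, the left side is $1$, and the right side is at most $1$. Otherwise the right side is at most $-1$, while the left side is at least $-1$.

In (9), the coefficients with first index $k$ can be changed independently of the others. Hence $m_k-\sum_jc_{k,j}\gamma_j\le M-\varphi(x)$. Together with (10), this gives
$$x(i_k)\ge\frac34-\frac4{m_k}\bigl(M-\varphi(x)\bigr)$$
for all $x\in C_0$, and by continuity for all $x\in C$.

If $z\in C$ and $\varphi(z)=M$, it follows that $z(i_k)\ge3/4$ for every $k\in N$. On the other hand, each $x\in C_0$ vanishes at $i_k$ for all but finitely many $k\in N$. So
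$$\sup_{k\in N}|z(i_k)-x(i_k)|\ge3/4\qquad(x\in C_0).$$
By (7), this supremum is a continuous seminorm evaluated at $z-x$. This contradicts $z\in\operatorname{cl}(C_0)$. □

**Theorem 6.2.** *Let $a$ be a strictly positive Köthe matrix. Each of* (E), (Dr), (BP) *and* (S) *holds in $\lambda_1(a)'_b$ if and only if $\lambda_1(a)$ is distinguished.*

**Proof.** By [15] and Lemma 2.1(b), $\lambda_1(a)$ is distinguished exactly when $X$ is boundedly normable. In that case Corollary 3.1 and Lemma 3.1(a) give all four properties.

Otherwise, the set $C$ of Theorem 6.1 is closed in $X$ and has more than one point. Any functional attaining its supremum on $C$ vanishes on $X_0\supset C$. So (S) fails, and by Lemma 3.1(a) the other three properties fail too. □

**Theorem 6.3.** *There is an infinite-dimensional separable complete (LB)-space containing a nonempty closed bounded absolutely convex set on which no nonzero continuous linear functional attains its supremum.*

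**Proof.** Use $\mathbb N\times\mathbb N$ as the index set, with the weights of the Grothendieck–Köthe example [18, §31.7]:
$$v_n(k,r)=1/r\quad(k<n),\qquad v_n(k,r)=1\quad(k\ge n).$$
The indicator function of any set $\{(k,r_k):k\in\mathbb N\}$ belongs to $\overline V$. Given $v\in\overline V$, we can choose $r_k$ with $v(k,r_k)\to0$. The corresponding unit vectors lie in $B_1$ and tend to zero for $p_v$, but not in $X$. Thus $X$ is not boundedly normable, and Theorem 6.1 applies.

The space $X_0$ is separable and complete. It remains to show that it is the inductive limit of the Banach spaces
$$X_n=\{x\in X_0:\sup v_n|x|<\infty\}.$$
Their union is $X_0$ and the inclusions are continuous. Let $W\subset X_0$ be absolutely convex and contain $\varepsilon_n(B_n\cap X_0)$ for every $n$, where $\varepsilon_n>0$. We must show that $W$ is a $0$-neighborhood in $X_0$. The weight
$$v(k,r)=\min\Bigl\{\frac2{\varepsilon_1},\ \frac{2^{k+1}}{\varepsilon_{k+1}r}\Bigr\}$$
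belongs to $\overline V$. Let $x\in X_0$ with $p_v(x)\le1$.

On every set $\{(k,r_k):k\in\mathbb N\}$, the function $x$ is a uniform limit of finitely supported functions. Hence $\sup_r|x(k,r)|\to0$ as $k\to\infty$. Let $x^0$ agree with $x$ where $|x|\le\varepsilon_1/2$ and vanish elsewhere. For $k\ge1$, let $x^k$ be the part of $x-x^0$ in the $k$th row. Only finitely many $x^k$ are nonzero.

All these vectors lie in $X_0$, since multiplication by an indicator function preserves $X_0$. Moreover,
$$x^0\in\tfrac12\varepsilon_1B_1,\qquad x^k\in2^{-k-1}\varepsilon_{k+1}B_{k+1}\quad(k\ge1).$$
As $\frac12+\sum_{k\ge1}2^{-k-1}=1$, we conclude that $x\in W$. □

**Remark 6.1.** Local completeness is enough for Theorem 1.1, but it cannot replace sequential completeness in Theorem 3.1. Give $X=c_0$ the seminorms $\sup v|x|$, where $0\le v\in c_0$. Its bounded sets are the norm bounded sets, and every $\ell_\infty(I,X)$ is locally complete and boundedly normable. But the Cauchy sequence $(e_1+\dots+e_n)$ does not converge in $X$. By Theorem 4.1, some $\ell_\infty(I,X)$ fails (E).

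**Remark 6.2.** In Theorems 4.1 and 5.1 one cannot replace the spaces $\ell_\infty(I,X)$ by $X$ alone. For example, $\mathbb R^{\mathbb N}$ is not boundedly normable, yet it has (E) and (BP) because its closed bounded sets are compact. Theorem 6.2 shows that the replacement is possible for the duals $\lambda_1(a)'_b$. We do not know an intrinsic characterization of (S) that covers all complete (DF)-spaces.
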